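# The Exactness Radius of Dual Bounds for Concave Box-Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual bounds with redundant constraints become exact on small boxes around a nondegenerate minimizer, where the meaning of "small" depends on the data. We ask for a size that depends only on the number $n$ of variables. The exactness radius of a bound is the largest $\rho$ such that, for every concave quadratic function on the unit cube, the bound on every sub-box with edges at most $\rho$ is at least the global optimal value. We show that the radius is $1/n$ for the dual bound with quadratic box constraints and $\Theta(n^{-1/2})$ for the linear RLT bound. For the dual bound with all pairwise products of bound constraints (the SDP-RLT bound) it is $(2+o(1))/\ln n$. Adding all redundant quadratic constraints in up to $n/(\ln n)^{10}$ variables each does not improve the constant 2. For the SDP-RLT bound, $n$ can be replaced by the rank of the Hessian or by its largest number of nonzeros in a row. These results determine the worst-case depth of exact best-first branch-and-bound with longest-edge bisection, up to $O(1)$ bisections per variable. Without concavity the SDP-RLT bound has no positive radius already for $n=5$.

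**AMS subject classification:** 90C20, 90C22, 90C26, 90C57

**Key words:** Global optimization, Concave quadratic programming, Lagrangian relaxation, Redundant constraints, Duality gap

## 1. Introduction

We study the concave box-constrained quadratic program

$$
\text{(CQ)}\qquad \begin{array}{rl}\text{global minimize} & q(x):=c+g^Tx-x^TBx\\ \text{subject to} & x\in U:=[0,1]^n,\end{array}
$$

where $B$ is symmetric positive semidefinite and $n\ge2$. Its optimal value is denoted by $q^*$. Every unconstrained quadratic 0-1 program can be written in this form.

Nowak [14] showed that suitable redundant constraints close the duality gap on all sufficiently small partition sets containing a nondegenerate local minimizer. For a box, one quadratic constraint per variable is enough [14, Proposition 3]. The permitted size of the box depends on the Lagrange multipliers and on the Hessian. This leaves open whether one size works for all instances, and how much further redundant constraints can enlarge it.

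We call the largest edge length that works for all instances of (CQ) the **exactness radius** $\rho_n$ of a bound. Let $\Psi_k$ be the bound which uses all redundant quadratic constraints in at most $k$ variables each. Then $\Psi_1$ is the bound of [14, Section 6.1] and $\Psi_2$ is the SDP-RLT bound. Let $\Psi_{lp}$ be the linear RLT bound [17]. We prove

$$
\rho_n(\Psi_1)=\frac1n,\qquad \rho_n(\Psi_{lp})=\Theta\Big(\frac1{\sqrt n}\Big),\qquad \rho_n(\Psi_k)=\frac{2+o(1)}{\ln n}\quad\text{for } 2\le k\le \frac n{(\ln n)^{10}} .
$$

Thus passing from one to two variables per constraint enlarges the radius by a factor of about $2n/\ln n$. After that nothing is gained, to first order, until $k$ is almost linear in $n$.

The accumulation of unfathomed boxes near a minimizer is known as the cluster problem [10]. Finite algorithms have been obtained with special branching rules [7, 16]. The instances on which the RLT and SDP-RLT bounds are exact are described algebraically by Qiu and Yıldırım [15], and stability of exactness under small changes of the data is studied in [8]. Nesterov's $\pi/2$ theorem [13] is uniform in the data, but it bounds the gap rather than closing it. A uniform exactness result of a different kind holds for max-cut instances whose solution survives multiplicative changes of the weights [12]. We know of no earlier work on the exactness radius.

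The closest mathematical results compare the spectral norm of a matrix with its norm on 0-1 vectors [4, 6, 11]. In particular, Lev [11, Theorem 1] shows that $z^TBz\le\sum_i z_i$ on $\{0,1\}^n$ implies $\|B\|_2=O(\ln n)$. This gives exactness of $\Psi_1$ on a cube with edge length of order $1/\ln n$ at a minimizer whose multipliers are all equal. Our first formula shows that this fails for general multipliers. From [11] we take the use of level sets and the grouping of coordinates by magnitude. Inequalities $|X_{ij}|\le X_{ii}$ were used to control different scales in a related ratio problem in [3].

Section 2 defines the bounds and the radius, and Section 3 relates the radius to the depth of a branch-and-bound (B&B) tree. Section 4 treats $\Psi_1$ and $\Psi_{lp}$. The lower estimate for $\rho_n(\Psi_2)$ is proved in Section 5, and the matching upper estimate for $\rho_n(\Psi_k)$ in Section 6. Section 7 lists open questions.

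## 2. Dual Bounds and the Exactness Radius

### 2.1. NOTATION

We write $\mathbf 1$ for the vector of ones, $|x|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. For matrices, $\langle A,X\rangle$ is the trace inner product, and $\|A\|_2$ and $\|A\|_F$ are the spectral and Frobenius norms. Subvectors and principal submatrices are denoted by $x_J$ and $X_J$. The *moments* of a finite measure $\nu$ are $(\int z\,d\nu,\int zz^Td\nu)$. A *box* is a set $S=[\underline x,\bar x]\subset U$ with $\underline x<\bar x$. Its *width* is $w(S):=\max_i(\bar x_i-\underline x_i)$.

If $B,X\succeq0$ and $J_1,\dots,J_p$ partition the index set, then

$$
\langle B,X\rangle\le p\sum_{j=1}^p\langle B_{J_j},X_{J_j}\rangle. \tag{1}
$$

Indeed, for $B=F^TF$ and $X=VV^T$ the left-hand side is $\|FV\|_F^2$. Split $FV$ into $p$ summands according to the partition and apply the Cauchy–Schwarz inequality.

### 2.2. REDUNDANT CONSTRAINTS IN $k$ VARIABLES

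Let $M_k(S)$ be the set of pairs $(x,X)$ with $X\succeq xx^T$ such that, whenever $|J|\le k$, the pair $(x_J,X_J)$ consists of the moments of a probability measure on $[\underline x_J,\bar x_J]$. This set is compact. Define

$$
\Psi_k(S):=\min\{c+g^Tx-\langle B,X\rangle:(x,X)\in M_k(S)\}. \tag{2}
$$

Then $\Psi_1(S)\le\Psi_2(S)\le\dots\le\Psi_n(S)=\min_Sq$.

Consider any quadratic constraints which are valid on $S$ and involve at most $k$ variables each. Their Lagrangian dual bound is at most $\Psi_k(S)$. To see this, take the expectation of the Lagrange function at a Gaussian vector with moments $(x,X)\in M_k(S)$.

For $k=1$ and $k=2$ finitely many constraints attain this value. The set $M_1(S)$ is described by $X\succeq xx^T$ and the linearizations of

$$
(x_i-\underline x_i)(\bar x_i-x_i)\ge0,\qquad 1\le i\le n .
$$

Let $M_{lp}(S)$ be the polytope obtained by linearizing all pairwise products of the $2n$ bound constraints. For $S=[0,\rho]^n$ it is given by

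$$
\max\{0,\rho x_i+\rho x_j-\rho^2\}\le X_{ij}\le\rho\min\{x_i,x_j\},\qquad 1\le i,j\le n, \tag{3}
$$

which implies $0\le x\le\rho\mathbf 1$. Anstreicher and Burer [2] proved that in two variables these inequalities and $X\succeq xx^T$ describe exactly the moments of probability measures on the box. Hence

$$
M_2(S)=\{(x,X)\in M_{lp}(S):X\succeq xx^T\}.
$$

In both descriptions the moments of the uniform distribution on $S$ are strictly feasible. By semidefinite duality, $\Psi_1$ and $\Psi_2$ therefore equal the corresponding Lagrangian dual bounds. We define $\Psi_{lp}(S)$ by (2) with $M_{lp}(S)$ in place of $M_k(S)$.

All these sets grow with $S$. They are also compatible with maps $x\mapsto a+Dx$, where $D$ is diagonal and nonsingular and $X-xx^T$ is mapped to $D(X-xx^T)D$. Note that the objective function of (2) equals $q(x)-\langle B,X-xx^T\rangle$.

### 2.3. THE EXACTNESS RADIUS

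Let $\Psi$ be one of the above bounds. We call $\rho\in(0,1]$ **admissible** for $q$ and $\Psi$ if

$$
\Psi(S)\ge q^*\quad\text{for all boxes } S \text{ with } w(S)\le\rho .
$$

In that case every such box containing a global minimizer has zero duality gap. The **exactness radius** $\rho_n(\Psi)$ is the supremum of the numbers which are admissible for all concave quadratic functions in $n$ variables.

By rescaling, the radius also applies to local minimizers. If $x^*$ minimizes $q$ over some box, then $\Psi$ is exact on the copy of this box contracted towards $x^*$ by any factor below $\rho_n(\Psi)$.

Concavity cannot be dropped from the definition.

**EXAMPLE 1.** Let $A$ be the adjacency matrix of the 5-cycle and let $H:=\mathbf 1\mathbf 1^T-2A$ be the Horn matrix, which is copositive. For $\delta>0$ the indefinite function $\delta\mathbf 1^Tx+x^THx$ has the unique global minimizer $0$ on $[0,1]^5$, with positive multipliers. The matrix $W:=I+\frac35A$ is positive definite and $\langle H,W\rangle=-1$. For small $t>0$ the pair $(t\rho\mathbf 1,t\rho^2W)$ lies in $M_2([0,\rho]^5)$ and has objective value $t\rho(5\delta-\rho)$. Hence no $\rho>5\delta$ is admissible for $\Psi_2$.

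In the concave case the worst boxes lie in the corners of $U$.

**LEMMA 1.** *Let $w(S)\le\rho\le1$. There is a cube $S'\subset U$ with edge length $\rho$ which contains a vertex of $U$ and satisfies $\Psi(S')\le\Psi(S)$.*

*Proof.* We have $S\subset a+[0,\rho]^n$ for some $a\in[0,1-\rho]^n$, and enlarging $S$ does not increase the bound. The value $\Psi(a+[0,\rho]^n)$ is the minimum of $q(a+x)-\langle B,X-xx^T\rangle$ over a set of pairs $(x,X)$ which does not depend on $a$. It is therefore concave in $a$ and is smallest at a vertex of $[0,1-\rho]^n$. □

Reflections $x_i\mapsto1-x_i$ preserve concavity, the rank of $B$ and its zero pattern. To prove admissibility we may thus assume

$$
q^*=0,\qquad S=[0,\rho]^n. \tag{4}
$$

Then $c=q(0)\ge0$. Let $g^+$ be the componentwise positive part of $g$. Evaluating $q$ at the indicator vector of $\{i:g_i<0\}$ shows that the negative entries of $g$ sum to at least $-c$. Consequently

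$$
z^TBz\le c+(g^+)^Tz\quad\text{for } z\in\{0,1\}^n, \tag{5}
$$

$$
c+g^Tx\ge(1-\rho)c+(g^+)^Tx\quad\text{for } x\in S. \tag{6}
$$

## 3. A Branch-and-Bound Algorithm of Bounded Depth

The following algorithm uses neither local search nor optimality cuts. We assume that the problems (2) are solved exactly.

**ALGORITHM 1.**

1. Set $\mathcal P=\{U\}$ and $q_{opt}=+\infty$.
2. Choose $\hat S\in\mathcal P$ with the smallest bound $\Psi_k(\hat S)$, and a solution $(x,X)$ of (2) for $\hat S$.
3. Set $q_{opt}=\min\{q_{opt},q(x)\}$. If $q_{opt}\le\Psi_k(\hat S)$, stop.
4. Bisect a longest edge of $\hat S$, replace $\hat S$ in $\mathcal P$ by the two halves, and go to 2.

Since $\mathcal P$ covers $U$, we always have $\Psi_k(\hat S)\le q^*$. Hence $q_{opt}=q^*$ on termination.

**PROPOSITION 1.** *(i) If $\rho$ is admissible for $q$ and $\Psi_k$, then Algorithm 1 terminates. Along every branch it bisects each variable at most $1+\log_2(1/\rho)$ times.*

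*(ii) Suppose that $\Psi_k([0,\rho]^n)<q^*$ for all $\rho\in(\bar\rho,1]$. Then on termination some branch has bisected each variable at least $\log_2(1/\bar\rho)-1$ times.*

*Proof.* (i) It suffices to show that the algorithm stops when $w(\hat S)<\rho$. Let $\hat S=[\underline x,\bar x]$ and put

$$
\alpha:=\rho/w(\hat S)>1,\qquad w_i:=\bar x_i-\underline x_i,\qquad p_i:=\underline x_i/(1-w_i).
$$

Then $p_i\in[0,1]$, $\underline x_i=p_i-w_ip_i$ and $\bar x_i=p_i+w_i(1-p_i)$. Since $\alpha w_i\le1$, the box $p+\alpha(\hat S-p)$ lies in $U$, and its width is $\rho$.

Put $v:=\langle B,X-xx^T\rangle\ge0$ and $x':=p+\alpha(x-p)$. Admissibility gives $q(x')-\alpha^2v\ge q^*$. By concavity,

$$
q(x)\ge\alpha^{-1}q(x')+(1-\alpha^{-1})q(p)\ge q^*+\alpha v .
$$

On the other hand $q(x)-v=\Psi_k(\hat S)\le q^*$. Thus $v=0$ and $q(x)=\Psi_k(\hat S)$, so the algorithm stops.

(ii) On termination all boxes in $\mathcal P$ have bound at least $q^*$. The box containing $0$ therefore has an edge of length at most $\bar\rho$. Under longest-edge bisection the edges of a box differ by a factor of at most 2, so all its edges have length at most $2\bar\rho$. □

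## 4. Two Bounds with a Small Radius

### 4.1. QUADRATIC BOX CONSTRAINTS

**PROPOSITION 2.** *For all $k$ we have $\rho_n(\Psi_k)\ge1/\lceil n/k\rceil$. Moreover $\rho_n(\Psi_1)=1/n$.*

*Proof.* Let $p:=\lceil n/k\rceil$ and assume (4) with $\rho=1/p$. Partition the indices into sets $J_1,\dots,J_p$ of size at most $k$, and let $(x,X)\in M_k(S)$. For $J=J_j$ there is a random vector $y\in S$ which vanishes outside $J$ and has moments $(x_J,X_J)$ on $J$. Since $py\in U$,

$$
0\le\mathbb E\,q(py)=c+p\,g_J^Tx_J-p^2\langle B_J,X_J\rangle .
$$

Averaging over $j$ and using (1) gives $c+g^Tx-\langle B,X\rangle\ge0$.

For the upper estimate let $M>1$, $\kappa:=(M/(M-1))^2$, $b_i:=M^i$ and

$$
q(x):=\kappa\sum_ib_i^2x_i-(b^Tx)^2 .
$$

If $z\ne0$ is a vertex of $U$ and $j$ is the largest index with $z_j=1$, then $(b^Tz)^2<\kappa b_j^2$. Hence $q^*=q(0)=0$.

For small $t>0$ put $v_i:=t/b_i$, and let $x_i$ be the smaller root of $x_i(\rho-x_i)=v_i^2$. Then $(x,xx^T+vv^T)\in M_1([0,\rho]^n)$. Its objective value is $nt^2(\kappa/\rho-n)+O(t^4)$. Therefore $\Psi_1([0,\rho]^n)<0$ whenever $\rho>\kappa/n$. Now let $M\to\infty$. □

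### 4.2. THE LINEAR RLT BOUND

The next proof adapts the arguments which show that the McCormick relaxation of a bilinear function has a worst-case gap of order $\sqrt n$ [5].

**PROPOSITION 3.** *We have $1/\sqrt{8n}\le\rho_n(\Psi_{lp})\le6/\sqrt n$.*

*Proof.* Assume (4) with $\rho=1/\sqrt{8n}\le1/4$. Let $J$ be an index set and let $\xi$ be uniformly distributed on $\{-1,1\}^J$. Apply Khintchine's inequality $|a|\le\sqrt2\,\mathbb E|a^T\xi|$ [18] to the rows of $B_J$. This gives

$$
\sum_{i,j\in J}|B_{ij}|\le\sqrt{2n}\;\mathbb E\|B_J\xi\|_1\le\sqrt{2n}\max_{\xi\in\{-1,1\}^J}\xi^TB_J\xi\le\sqrt{8n}\Big(2c+\sum_{i\in J}g_i^+\Big).
$$

The second step uses $B\succeq0$. The third applies (5) to the positive and negative parts of $\xi$.

Take $J=\{i:x_i>t\}$ and integrate over $t\in[0,\rho]$. By (3),

$$
\langle B,X\rangle\le\rho\sum_{i,j}|B_{ij}|\min\{x_i,x_j\}\le2\rho c+(g^+)^Tx .
$$

By (6), $\rho$ is admissible.

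Now let $m\in(n/2,n]$ be a power of two. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $m$, at least half of whose entries equal 1. We use only the first $m$ variables and set the others to zero. For $B:=I+H/\sqrt m$ we have $0\preceq B\preceq2I$, so $q(x):=2\cdot\mathbf 1^Tx-x^TBx$ has $q^*=0$. The pair $x_i=\rho/2$, $X_{ij}=\rho^2(1+H_{ij})/4$ satisfies (3). Its value is at most $\rho m-\rho^2m^{3/2}/4$, which is negative for $\rho>4/\sqrt m$. □

## 5. A Logarithmic Radius

In this section we combine semidefiniteness with the inequalities (3). The first controls coordinates of comparable size. The second shows that coordinates of very different size hardly interact.

### 5.1. COORDINATES OF COMPARABLE SIZE

For $h\ge1$ and $0<\varepsilon<1/2$ define

$$
\beta:=\frac{h+2\ln(1/\varepsilon)}{(1-2\varepsilon)^2}.
$$

**LEMMA 2.** *Let $B\succeq0$, $c\ge0$ and $g\ge0$ satisfy $z^TBz\le c+g^Tz$ for all 0-1 vectors $z$. Let $s>0$ and $se^{-h}\le\sigma_i\le s$ for all $i$. Then there is a diagonal matrix $D\succeq B$ with*

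$$
\sum_iD_{ii}\sigma_i^2\le\beta\Big(\sum_ig_i\sigma_i^2+\frac{2cs^2}{\varepsilon^2}\Big).
$$

*Proof.* By semidefinite duality the minimum of the left-hand side over diagonal $D\succeq B$ is attained and equals

$$
N^2:=\max\{\langle B,Y\rangle:Y\succeq0,\ Y_{ii}\le\sigma_i^2\text{ for all } i\}. \tag{7}
$$

Write $B=F^TF$. Let $y$ be a centered Gaussian vector whose covariance solves (7), so that $N^2=\mathbb E|Fy|^2$.

Put $t_0:=\varepsilon se^{-h}$ and $t_1:=s/\varepsilon$. Let $z^\pm(t)$ be the indicator vector of $\{i:\pm y_i>t\}$, and define

$$
y':=\int_{t_0}^{t_1}\big(z^+(t)-z^-(t)\big)\,dt .
$$

Then

$$
|y_i-y_i'|\le t_0+(|y_i|-t_1)_+\le t_0+\frac{y_i^2}{4t_1}.
$$

Since $\mathbb Ey_i^4\le3\sigma_i^4$, we get $\mathbb E(y_i-y_i')^2\le4\varepsilon^2\sigma_i^2$. The second moment matrix of $(y-y')/(2\varepsilon)$ is therefore feasible in (7), and $\mathbb E|F(y-y')|^2\le4\varepsilon^2N^2$. The triangle inequality in $L^2$ yields

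$$
(1-2\varepsilon)^2N^2\le\mathbb E|Fy'|^2. \tag{8}
$$

By assumption,

$$
|F(z^+(t)-z^-(t))|^2\le2|Fz^+(t)|^2+2|Fz^-(t)|^2\le4c+2\sum_{i:\,|y_i|>t}g_i .
$$

The Cauchy–Schwarz inequality now gives

$$
|Fy'|^2\le\int_{t_0}^{t_1}\frac{dt}t\cdot\int_0^{t_1}t\Big(4c+2\sum_{i:\,|y_i|>t}g_i\Big)dt\le\ln\frac{t_1}{t_0}\cdot\Big(2ct_1^2+\sum_ig_iy_i^2\Big).
$$

Take expectations and use (8), noting that $\ln(t_1/t_0)=h+2\ln(1/\varepsilon)$. □

### 5.2. THE MAIN THEOREM

**THEOREM 1.** *There is a function $\gamma$ with*

$$
\gamma(r)\le4\ln r+101\quad\text{for all } r\ge1,\qquad \gamma(r)=\Big(\frac12+o(1)\Big)\ln r\quad\text{as } r\to\infty,
$$

*such that the following holds for every $n$. If the matrix $B$ of (CQ) has rank at most $r$, or has at most $r$ nonzero entries in each row, then $1/\gamma(r)$ is admissible for $q$ and $\Psi_2$.*

*Proof.* Fix $h\ge1$ and $0<\varepsilon<1/2$. Put

$$
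K:=\Big\lceil\frac{\ln r}{2h}\Big\rceil+2,\qquad\gamma:=\max\Big\{K(1+4e^{-h})\beta,\ 1+\frac4{\varepsilon^2}\Big\}. \tag{9}
$$

We show that $\rho:=1/\gamma$ is admissible. Assume (4), let $(x,X)\in M_2(S)$ and put $\sigma_i:=\sqrt{\rho x_i}\le\rho$. Then $X\succeq0$, and by (3)

$$
|X_{il}|\le\min\{\sigma_i^2,\sigma_l^2\}. \tag{10}
$$

Indices with $\sigma_i=0$ or $B_{ii}=0$ do not contribute to $\langle B,X\rangle$, and we discard them. We divide the remaining indices into the layers

$$
I_j:=\{i:\rho e^{-h(j+1)}<\sigma_i\le\rho e^{-hj}\},\qquad j=0,1,2,\dots
$$

By (5), Lemma 2 applies to each layer, with $g^+$ in place of $g$ and $s=\rho e^{-hj}$. We obtain a positive diagonal matrix $D$ with $D_{I_j}\succeq B_{I_j}$ for all $j$. Since $\sum_je^{-2hj}\le2$, the numbers $N_j^2:=\sum_{i\in I_j}D_{ii}\sigma_i^2$ satisfy

$$
\sum_jN_j^2\le\beta\Big(\rho\,(g^+)^Tx+\frac{4c\rho^2}{\varepsilon^2}\Big). \tag{11}
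$$

Define $\omega_{jj'}:=\sum_{i\in I_j,\,l\in I_{j'}}B_{il}X_{il}$. From $D_{I_j}\succeq B_{I_j}$ we get $\omega_{jj}\le N_j^2$.

To estimate the other terms, consider $P:=D^{-1/2}BD^{-1/2}\succeq0$. Its diagonal blocks with respect to the layers have spectral norm at most 1, and hence so do all its blocks. If the entries of a block are replaced by their absolute values, the resulting matrix has spectral norm at most $\sqrt r$. In the rank case this holds because its Frobenius norm is at most $\sqrt r$. In the sparse case it holds because each of its rows and columns has sum at most $\sqrt r$.

For $i\in I_j$ and $l\in I_{j'}$ with $j\ne j'$, (10) gives $|X_{il}|\le e^{-h(|j-j'|-1)}\sigma_i\sigma_l$. Therefore

$$
|\omega_{jj'}|\le e^{-h(|j-j'|-1)}\sum_{i\in I_j,\,l\in I_{j'}}|P_{il}|\,\sqrt{D_{ii}}\,\sigma_i\sqrt{D_{ll}}\,\sigma_l\le\sqrt r\,e^{-h(|j-j'|-1)}N_jN_{j'} .
$$

If $|j-j'|=mK$ with $m\ge1$, the choice of $K$ bounds the right-hand side by $e^{-h}2^{-m}(N_j^2+N_{j'}^2)$.

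We merge the layers into $K$ classes according to $j$ modulo $K$ and apply (1):

$$
\langle B,X\rangle\le K\sum_{j\equiv j'\ (\mathrm{mod}\ K)}\omega_{jj'}\le K(1+4e^{-h})\sum_jN_j^2 .
$$

Using (11), (9) and (6), we conclude that

$$
\langle B,X\rangle\le(g^+)^Tx+\frac{4c\rho}{\varepsilon^2}\le(g^+)^Tx+(1-\rho)c\le c+g^Tx .
$$

Thus $\Psi_2(S)\ge0$.

For $h=3$ and $\varepsilon=1/5$ we have $(1+4e^{-h})\beta<21$ and $K\le\frac16\ln r+3$, so $\gamma\le4\ln r+101$. For large $r$, the choice $h=(\ln r)^{1/2}$ and $\varepsilon=(\ln r)^{-1/4}$ gives $\gamma=(\frac12+o(1))\ln r$. We let $\gamma(r)$ be the smaller of the available values. □

**REMARK 1.** The instance in Proposition 2 has rank one. Hence on concave problems of rank one $\Psi_1$ needs boxes of width $1/n$ in the worst case, whereas a constant width suffices for $\Psi_2$.

## 6. The Limit of Redundant Constraints

We now construct instances on which the constant in Theorem 1 is attained, even by much stronger bounds. Throughout this section $n$ is sufficiently large and

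$$
\lambda:=\ln n,\qquad k_0:=\lfloor n/\lambda^{10}\rfloor,\qquad d:=\lceil n/\lambda^2\rceil,\qquad\theta:=\lambda^2/\sqrt n,
$$

$$
R:=\sqrt n/\lambda^5,\qquad\sigma_i:=R^{-i/n}\quad(1\le i\le n).
$$

We use Bernstein's inequality, Gaussian concentration and the Sudakov–Fernique comparison inequality in their standard forms [19].

### 6.1. THE INSTANCE

The Hessian will be a Gram matrix of random vectors, as in the classical extremal example for the constant $\pi/2$ (see [1]). Here the vectors are weighted so that all scales between $1/R$ and $1$ contribute equally.

**LEMMA 3.** *There are vectors $u_1,\dots,u_n\in\mathbb R^d$ and a number $\kappa=(2+o(1))/\lambda$ with the following properties, where $G_{ij}:=u_i^Tu_j/d$:*

*(i) $|G_{ij}-\delta_{ij}|\le\theta$ for all $i,j$;*

*(ii) $\|G_J-I\|_2\le\lambda^{-3}$ whenever $|J|\le k_0$;*

*(iii) $\displaystyle\Big|\sum_i\frac{z_iu_i}{n\sigma_i}\Big|^2<\kappa\sum_i\frac{z_i}{n\sigma_i^2}$ for all $z\in\{0,1\}^n\setminus\{0\}$.*

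*Proof.* Let the $u_i$ be independent standard Gaussian vectors. For $m\le d$, all singular values of a $d\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [9, Theorem II.13]. Take $m\in\{2,k_0\}$ and $t=2\sqrt{m\lambda}$, and use a union bound over the at most $n^m$ sets $J$ of size $m$. With probability $1-o(1)$ all these sets satisfy

$$
\|G_J-I\|_2=O\big(\lambda^{3/2}\sqrt{m/n}\big).
$$

This implies (i) and (ii).

For (iii) define, for nonzero 0-1 vectors $z$,

$$
\ell(z):=\sum_i\frac{z_i}{n\sigma_i^2},\qquad a_i(z):=\frac{z_i}{n\sigma_i\sqrt{\ell(z)}},\qquad\varphi:=\max_{z}\Big|\sum_ia_i(z)u_i\Big|.
$$

Note that $|a(z)|^2=1/n$. We must show that $\varphi^2\le(2+o(1))/\lambda$ with probability $1-o(1)$.

Let $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^d$ be independent standard Gaussian vectors. We compare the processes $\sum_ia_iu_i^Tv$ and $a^T\xi+n^{-1/2}v^T\xi'$, indexed by $a=a(z)$ and unit vectors $v\in\mathbb R^d$. Between $(a,v)$ and $(a',v')$, the variance of the increment of the second process exceeds that of the first by

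$$
2\,(1/n-a^Ta')(1-v^Tv')\ge0 .
$$

The Sudakov–Fernique inequality therefore gives Chevet's bound

$$
\mathbb E\varphi\le\mathbb E\max_za(z)^T\xi+\sqrt{d/n}. \tag{12}
$$

For $t>0$ put $\tau_i:=t/\sigma_i$ and

$$
f(t):=\frac1n\sum_i\tau_i(\xi_i-\tau_i)_+,\qquad f^*:=\sup_{t>0}f(t).
$$

From $\xi_i\le\tau_i+(\xi_i-\tau_i)_+$ we obtain

$$
\sqrt{\ell(z)}\;a(z)^T\xi\le t\,\ell(z)+f^*/t .
$$

Minimizing over $t$ gives

$$
\max_za(z)^T\xi\le2\sqrt{f^*}. \tag{13}
$$

The numbers $\tau_i$ form a geometric progression with ratio $R^{1/n}$, and $\mathbb E(\xi_1-\tau)_+$ is decreasing in $\tau$. Comparison with an integral shows that, uniformly in $t$,

$$
\mathbb Ef(t)\le\frac{\int_0^\infty\mathbb E(\xi_1-\tau)_+\,d\tau}{n(1-R^{-1/n})}=\frac1{4n(1-R^{-1/n})}=\frac{1+o(1)}{2\lambda}.
$$

Next we bound the fluctuation of $f$. This function is absolutely continuous, $f(0+)=0$, and almost everywhere

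$$
tf'(t)=\frac1n\sum_i\tau_i(\xi_i-2\tau_i)\,1_{\{\xi_i>\tau_i\}} .
$$

The summands are independent and bounded in absolute value by $\min\{\tau_i|\xi_i|,|\xi_i|^3/\tau_i\}$. Since $t\le\tau_i\le Rt$, the standard deviation of $tf'(t)$ is at most $4n^{-1/2}\min\{Rt,1,1/t\}$. Hence

$$
\mathbb E\sup_t|f(t)-\mathbb Ef(t)|\le\frac4{\sqrt n}\int_0^\infty\min\{Rt,1,1/t\}\frac{dt}t=\frac{4(\ln R+2)}{\sqrt n}.
$$

It follows that $\mathbb Ef^*\le(1+o(1))/(2\lambda)$. Since $\sqrt{d/n}=O(1/\lambda)$, inequalities (12) and (13) give $\mathbb E\varphi\le\sqrt{(2+o(1))/\lambda}$.

Finally, $\varphi$ is an $n^{-1/2}$-Lipschitz function of $(u_1,\dots,u_n)$. By Gaussian concentration, $\varphi\le\mathbb E\varphi+n^{-1/4}$ with probability $1-o(1)$. □

### 6.2. LOCAL MEASURES

Put $Y_{ij}:=\sigma_i\sigma_jG_{ij}$. We show that $Y$ can be increased in the semidefinite order, with almost no change of its diagonal, to a matrix which is a true moment matrix on every set of $k_0$ coordinates.

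**LEMMA 4.** *Let $m_i:=(1+3/\lambda)\sigma_i^2$. There is a matrix $W\succ Y$ such that, whenever $|J|\le k_0$, the pair $(m_J,W_J)$ consists of the moments of a finite measure on $\{0,1\}^J$.*

*Proof.* Let $s$ run through the numbers $1,\frac12,\frac14,\dots$ which are at least $1/R$. There are at most $\frac34\lambda$ of them. Put

$$
T_s:=\{i:s/2<\sigma_i\le s\},\qquad L_s:=\{i:\sigma_i\le s/2\}.
$$

The sets $T_s$ partition the indices. Define $p^s\in\mathbb R^n$ by $p_i^s:=1/2$ on $T_s$, $p_i^s:=\sigma_i^2/s^2\le1/4$ on $L_s$, and $p_i^s:=0$ otherwise. Set

$$
Z:=\sum_s\frac{s^2}\lambda\,p^s(p^s)^T,\qquad W_{ij}:=Y_{ij}+Z_{ij}+n^{-3}\quad(i\ne j),\qquad W_{ii}:=m_i .
$$

Summing a geometric series gives $Z_{ii}\le2\sigma_i^2/\lambda$. Also $Y_{ii}\le(1+\theta)\sigma_i^2$ and $\sigma_i^2\ge1/n$. Hence $W-Y-Z-n^{-3}\mathbf 1\mathbf 1^T$ is a positive diagonal matrix, and $W\succ Y$. Note that $W$ does not depend on $J$.

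*Step 1: one scale.* Fix $J$ and $s$, and write $T:=J\cap T_s$, $L:=J\cap L_s$ and $p:=p^s$. We construct a random vector $z^s\in\mathbb R^J$ which vanishes outside $T\cup L$.

For $i\in L$ let the $z_i^s$ be independent Bernoulli variables with means $p_i$, and put $\chi_i:=(z_i^s-p_i)/\sqrt{p_i(1-p_i)}$. Define

$$
A_{ij}:=\frac{\lambda\,\sigma_jG_{ij}}{s\sqrt{1-p_i}}\quad(i\in L,\ j\in T),\qquad C_{jl}:=\frac{\lambda\,\sigma_j\sigma_l(G_{jl}-\delta_{jl})}{s^2}\quad(j,l\in T).
$$

Lemma 3(ii) gives $\|A\|_2\le2\lambda^{-2}$ and $\|C\|_2\le\lambda^{-2}$. Thus $2\lambda^{-2}I+C-A^TA\succeq0$. Let $\zeta$ be a centered Gaussian vector with this covariance, independent of $\chi$. Put

$$
\Delta:=A^T\chi+\zeta,\qquad z_j^s:=\tfrac12+\Delta_j\quad(j\in T).
$$

The covariance of $\Delta$ is $2\lambda^{-2}I+C$. For $i\in L$ and $j\in T$, the covariance of $z_i^s$ and $z_j^s$ is $\sqrt{p_i(1-p_i)}\,A_{ij}=\lambda Y_{ij}/s^2$. Therefore $\mathbb Ez^s=p_J$, and for distinct $i,j\in J$

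$$
\frac{s^2}\lambda\,\mathbb Ez_i^sz_j^s=\frac{s^2}\lambda\,p_ip_j+\begin{cases}Y_{ij}&\text{if } s/2<\max\{\sigma_i,\sigma_j\}\le s,\\0&\text{otherwise.}\end{cases} \tag{14}
$$

*Step 2: truncation.* The variance of $\Delta_j$ is at most $3\lambda^{-2}$. By Lemma 3(i),

$$
|A_{ij}\chi_i|\le\lambda\theta\,\sigma_j/\sigma_i\le\lambda\theta R=\lambda^{-2}.
$$

It follows that $\mathbb E\Delta_j^4=O(1)$. Bernstein's inequality and the Gaussian tail bound give

$$
\mathbb P(|\Delta_j|>1/2)\le4e^{-c_0\lambda^2}
$$

with an absolute constant $c_0>0$. By the Cauchy–Schwarz inequality, projecting $z_j^s$ onto $[0,1]$ changes it by at most $n^{-5}$ in $L^2$. Every coordinate has $L^2$ norm at most 1, so each first or second moment changes by at most $2n^{-5}$.

Let $\nu$ be the sum over $s$ of the laws of the projected vectors, with weights $s^2/\lambda$. This is a measure on $[0,1]^J$ of mass at most 1. For each pair $i\ne j$ the first case of (14) occurs for exactly one $s$. Hence

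$$
\int z_iz_j\,d\nu=Y_{ij}+Z_{ij}+r_{ij},\qquad|r_{ij}|\le n^{-3}.
$$

Each scale with $i\in L_s$ contributes $\sigma_i^2/\lambda$ to the $i$-th first moment. Before truncation, the scale with $i\in T_s$ contributes at most $2\sigma_i^2/\lambda$. Therefore

$$
\int z_i\,d\nu\le\Big(\frac34+\frac2\lambda\Big)\sigma_i^2+2n^{-5}\le\frac45\sigma_i^2 .
$$

*Step 3: correction.* For each pair $i<j$ in $J$, add an atom of mass $n^{-3}-r_{ij}\ge0$ at the indicator vector of $\{i,j\}$. The off-diagonal second moments now equal $W_{ij}$. The first moments grow by at most $2n^{-2}$ and stay below $\sigma_i^2$.

Replace each point $z\in[0,1]^J$ by the product of Bernoulli distributions with means $z_i$. This yields a measure on $\{0,1\}^J$ with the same first moments and the same off-diagonal second moments. Finally, add atoms at the unit vectors to raise the first moments to $m_i$. On $\{0,1\}^J$ the diagonal second moments equal the first moments, so they are $W_{ii}$. □

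### 6.3. THE SHARP CONSTANT

**THEOREM 2.** *For all sufficiently large $n$ there are a number $\bar\rho_n=(2+o(1))/\ln n$ and an instance of (CQ) with the following properties. The origin is the unique global minimizer, its multipliers for the constraints $x\ge0$ are all positive, and*

$$
\Psi_k([0,\rho]^n)<q^*\qquad\text{for all } \rho\in(\bar\rho_n,1]\text{ and all } k\le n/(\ln n)^{10}.
$$

*Proof.* With the data of Lemma 3 define

$$
q(x):=\kappa\sum_i\frac{x_i}{n\sigma_i^2}-\Big|\sum_i\frac{x_iu_i}{n\sigma_i}\Big|^2 .
$$

By Lemma 3(iii), $q$ is positive at all nonzero vertices of $U$. By concavity it is positive on $U\setminus\{0\}$, so $q^*=0$. The multipliers at the origin are $g_i=\kappa/(n\sigma_i^2)>0$.

Let $m$ and $W$ be as in Lemma 4, and put $x:=t\rho m$ and $X:=t\rho^2W$. Choose $t>0$ so small that $W\succeq t\,mm^T$ and that each of the finitely many measures of Lemma 4 has mass at most $1/t$. The first condition gives $X\succeq xx^T$. Multiply each measure by $t$, complete it to a probability measure by an atom at the origin, and apply the map $z\mapsto\rho z$. This shows that $(x,X)\in M_{k_0}([0,\rho]^n)$.

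We have $B_{ij}=d\,G_{ij}/(n^2\sigma_i\sigma_j)$, and $G\succeq0$ has rank at most $d$. Therefore

$$
\langle B,W\rangle\ge\langle B,Y\rangle=\frac d{n^2}\|G\|_F^2\ge\Big(\frac{\operatorname{tr}G}n\Big)^2\ge(1-\theta)^2 .
$$

Since $g^Tm=\kappa(1+3/\lambda)$, we obtain for $k\le k_0$

$$
\Psi_k([0,\rho]^n)\le t\rho\big(\kappa(1+3/\lambda)-\rho(1-\theta)^2\big).
$$

The assertion follows with $\bar\rho_n:=\kappa(1+3/\lambda)/(1-\theta)^2$. □

**COROLLARY 1.** *Uniformly for $2\le k\le n/(\ln n)^{10}$,*

$$
\rho_n(\Psi_k)=\frac{2+o(1)}{\ln n}.
$$

*For these $k$, the largest depth of the tree of Algorithm 1 over all instances of (CQ) is $n(\log_2\ln n+O(1))$. For $k=1$ it is $n(\log_2n+O(1))$.*

*Proof.* The formula for the radius follows from Theorem 1 with $r=n$, the inequality $\Psi_k\ge\Psi_2$, and Theorem 2. Proposition 1 converts these two theorems into the estimates of the depth. For $k=1$ use Proposition 2 instead, together with the instance in its proof for $M=2$, for which $\bar\rho=4/n$. □

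**REMARK 2.** The local measures in the proof of Theorem 2 are supported on vertices. The theorem therefore also covers quadratic constraints in at most $k_0$ variables which are valid only at the vertices of the sub-box. Applying the theorem in $r$ variables and adding unused variables shows that the constant $\frac12$ of Theorem 1 is sharp in both the rank case and the sparse case.

## 7. Conclusion

For concave box-constrained quadratic programs, exactness of dual bounds on small boxes needs no second order or complementarity assumption, and it starts at a width which does not depend on the coefficients. Pairwise products of bound constraints raise this width from $1/n$ to $(2+o(1))/\ln n$. Redundant quadratic constraints in up to $n/(\ln n)^{10}$ variables give no further gain to first order.

These are worst-case statements, and the sharp constant is asymptotic. They concern the depth of a B&B tree, whose number of nodes may still be exponential in $n$. Two questions remain open.

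1. By Proposition 2, the formula of Corollary 1 fails for $k\ge3n/\ln n$. The range of $k$ is thus optimal up to the power of the logarithm. We do not know the correct power.
2. Lemma 2 relies on the fact that the level sets of a vector define vertices of the cube. We do not know what replaces $\ln n$ for the more general convex feasible sets of [14].

## References

1. Alon, N. and Naor, A. (2006), 'Approximating the cut-norm via Grothendieck's inequality'. *SIAM J. Comput.*, 35: 787–803.
2. Anstreicher, K.M. and Burer, S. (2010), 'Computable representations for convex hulls of low-dimensional quadratic forms'. *Math. Program.*, 124: 33–43.
3. Bhaskara, A., Charikar, M., Manokaran, R. and Vijayaraghavan, A. (2012), 'On quadratic programming with a ratio objective'. *Proc. ICALP 2012*; arXiv:1101.1710.
4. Bilu, Y. and Linial, N. (2006), 'Lifts, discrepancy and nearly optimal spectral gap'. *Combinatorica*, 26: 495–519.
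5. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M. and Rigterink, F. (2017), 'Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions'. *Math. Program.*, 162: 523–535.
6. Bollobás, B. and Nikiforov, V. (2004), 'Hermitian matrices and graphs: singular values and discrepancy'. *Discrete Math.*, 285: 17–32.
7. Burer, S. and Vandenbussche, D. (2008), 'A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations'. *Math. Program.*, 113: 259–282.
8. Cifuentes, D., Agarwal, S., Parrilo, P.A. and Thomas, R.R. (2022), 'On the local stability of semidefinite relaxations'. *Math. Program.*, 193: 629–663.
9. Davidson, K.R. and Szarek, S.J. (2001), 'Local operator theory, random matrices and Banach spaces'. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pp. 317–366. North-Holland.
10. Du, K. and Kearfott, R.B. (1994), 'The cluster problem in multivariate global optimization'. *J. Global Opt.*, 5: 253–265.
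11. Lev, V.F. (2015), 'Discrete norms of a matrix and the converse to the Expander Mixing Lemma'. *Linear Algebra Appl.*, 483: 158–181; arXiv:1410.5968.
12. Makarychev, K., Makarychev, Y. and Vijayaraghavan, A. (2014), 'Bilu–Linial stable instances of max cut and minimum multiway cut'. *Proc. SODA 2014*.
13. Nesterov, Y. (1998), 'Semidefinite relaxation and nonconvex quadratic optimization'. *Optim. Methods Softw.*, 9: 141–160.
14. Nowak, I. (2000), 'Dual bounds and optimality cuts for all-quadratic programs with convex constraints'. *J. Global Opt.*, 18: 337–356.
15. Qiu, Y. and Yıldırım, E.A. (2023), 'On exact and inexact RLT and SDP-RLT relaxations of quadratic programs with box constraints'. arXiv:2303.06761.
16. Shectman, J.P. and Sahinidis, N.V. (1998), 'A finite algorithm for global minimization of separable concave programs'. *J. Global Opt.*, 12: 1–36.
17. Sherali, H.D. and Tuncbilek, C.H. (1995), 'A reformulation-convexification approach for solving nonconvex quadratic programming problems'. *J. Global Opt.*, 7: 1–31.
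18. Szarek, S.J. (1976), 'On the best constants in the Khinchin inequality'. *Studia Math.*, 58: 197–208.
19. Vershynin, R. (2018), *High-Dimensional Probability*. Cambridge University Press.
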